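\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Eg}{\mathbf E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ball}{\mathbb B}

\title{The sample complexity of simulated annealing\\ for the Gaussian binary perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Typical solutions of the binary perceptron are isolated, and this has long been offered as the reason why simulated annealing fails on it. Isolation is an equilibrium property, however, and does not control a run from a random start. We determine the exponent of the number of Gaussian examples that annealing needs, under its best cooling schedule, to learn a binary teacher in dimension $n$. If a constraint violated by $z$ costs $z^\gamma$, where $0\le\gamma\le1$, then this number is $n^{\max\{1,\,3/2-\gamma\}+o(1)}$ for single-flip runs of polynomial length. Thus annealing on the number of errors needs about $n^{3/2}$ examples, and the polynomial gap to other algorithms closes exactly at $\gamma=1/2$, the predicted boundary of equilibrium freezing.

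The lower bound follows from a general theorem. For $\gamma<1/2$ and $m=\Omega(n)$ Gaussian constraints, a run of $T$ steps at nonincreasing temperatures avoids every set of exponentially small expected density, provided that $m\log^2T\le n^{3/2-\gamma-\varepsilon}$. For these losses and run lengths, this also proves Horner's prediction that annealing fails to store random patterns at every positive density. Our proof makes the number of constraints Poisson and inserts new constraints that write a message into the energies along the trajectory. We also show that, in the storage problem, simulated tempering with equally weighted temperatures needs exponential time for every nonnegative loss that vanishes on satisfied constraints.
\end{abstract}

\section{Introduction}

A basic question about a random optimization problem is what happens when it is cooled. Simulated annealing \cite{KGV83} starts from a random configuration and runs the Metropolis chain while lowering the temperature. It finds an optimum if the cooling is slow enough \cite{Haj88}, but this can take exponential time. Shorter runs are hard to analyze. A bottleneck shows that some starting points are bad, but it does not show that the chain will meet one of them. A lower bound for the algorithm must also hold for all cooling schedules, and at low temperature the law of the chain is far from every Gibbs measure.

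For the binary perceptron, physics gives definite predictions about both equilibrium and dynamics. In equilibrium, almost every solution is at linear Hamming distance from all others. This property, called strong freezing, was predicted in \cite{KM89,HK14}, proved for the symmetric model in \cite{PX24,ALS21}, and proved in general by Gong and Li \cite{GL26}. Huang and Kabashima \cite{HK14} proposed it as the cause of the failure of local search, a failure that Horner \cite{Hor92} had predicted by dynamical mean-field theory. Strong freezing alone cannot imply such a statement, because efficient algorithms do find solutions at small densities \cite{KR98,ALS22}. In this paper we analyze the dynamics directly.

\subsection{Perceptron models and annealing}

Write $\Sigma_n=\{-1,+1\}^n$, let $d_H$ be the Hamming distance, and fix $\sigma^\star\in\Sigma_n$. The disorder $G\in\mathbb R^{m\times n}$ has independent rows $g_1,\dots,g_m$. Their law $\nu$ has density $\rho(\ip g{\sigma^\star}/\sqrt n)$ with respect to $\mathcal N(0,I_n)$, where
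\begin{equation}\label{eq:rho}
\rho\text{ is bounded, and is bounded away from zero on a nonempty open interval }I.
\end{equation}
The choice $\rho\equiv1$ is the \emph{storage model}. The choice $\rho=2\cdot\ind_{(0,\infty)}$ is the \emph{teacher--student model}, in which each row is a Gaussian input multiplied by the label that the teacher $\sigma^\star$ gives it.

A Borel loss $\ell:\mathbb R\to\mathbb R$ defines the energy
\[
H(\sigma)=\sum_{i=1}^m\ell\bigl(\ip{g_i}\sigma/\sqrt n\bigr).
\]
We say that $\ell$ has a \emph{singularity of order $\gamma$} if there are $\kappa\in\mathbb R$, $\eta,C>0$ and $\iota\in\{-1,+1\}$ such that
\begin{equation}\label{eq:loss}
\ell(\kappa+\iota z)=z_+^\gamma\quad\text{for }0<|z|<\eta,
\qquad |\ell(z)|\le C(1+|z|)\quad\text{for all }z.
\end{equation}
Here $z_+^0=\ind\{z>0\}$. The main examples are the losses $(\kappa-z)_+^\gamma$ of \cite{Hor92,MPZ26}, which count errors when $\gamma=0$ and give the hinge loss when $\gamma=1$.

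As in \cite{GL26}, a Borel set $K\subseteq\mathbb R$ defines the solution set
\[
S(G)=\{\sigma\in\Sigma_n:\ip{g_i}\sigma/\sqrt n\in K\text{ for all }i\le m\}.
\]
We say that $K$ \emph{has a jump} if, for some $\kappa$ and $\eta>0$, it contains one of the intervals $(\kappa-\eta,\kappa)$, $(\kappa,\kappa+\eta)$ and is disjoint from the other. This covers the asymmetric perceptron $K=[\kappa,\infty)$ and the symmetric perceptron $K=[-\kappa,\kappa]$. If $K$ has a jump, then $\ind_{\mathbb R\setminus K}$ has a singularity of order $0$, and $\operatorname{dist}(\cdot,K)^\gamma$ has one of order $\gamma$ for $0<\gamma\le1$.

A \emph{proposal kernel of range $r$} is a deterministic symmetric Markov kernel $Q$ on $\Sigma_n$ with $Q(\sigma,\tau)=0$ unless $1\le d_H(\sigma,\tau)\le r$. The \emph{single-flip} kernel reverses a uniformly random coordinate. A \emph{cooling schedule} is any sequence $0\le\beta_1\le\dots\le\beta_T\le\infty$. It may depend on $G$, but not on the trajectory. Simulated annealing starts at a uniformly random $X_0\in\Sigma_n$. At step $t$ it draws $\tau$ from $Q(X_{t-1},\cdot)$. It sets $X_t=\tau$ with probability one if $H(\tau)\le H(X_{t-1})$, and with probability $e^{-\beta_t(H(\tau)-H(X_{t-1}))}$ otherwise. If it rejects $\tau$, then $X_t=X_{t-1}$.

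\subsection{Dynamical freezing}

Horner \cite{Hor92} predicted that annealing leaves a positive fraction of errors in the storage model at every positive density. For the error count, Baldassi and Zecchina \cite{BZ18} expected more: the energy per constraint should stay at its initial value, even for exponentially long runs. Malatesta, Passalacqua and Zecchina \cite{MPZ26} used the replica method to predict that the Gibbs measure is frozen at every temperature when $\gamma<1/2$, and is not frozen at positive temperature when $\gamma>1/2$.

Our main result shows that for $\gamma<1/2$, and up to almost $n^{3/2-\gamma}$ constraints, annealing finds nothing that is exponentially rare.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:rho}, and assume \eqref{eq:loss} with $0\le\gamma<1/2$. For all $\alpha>0$ and $\varepsilon\in(0,1/2]$ there is $n_0$, depending only on $\alpha,\varepsilon,\rho,\ell$, such that the following holds for $n\ge n_0$. Suppose that $T\ge3$ and
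\begin{equation}\label{eq:range}
m\ge\alpha n,\qquad m\log^2T\le n^{3/2-\gamma-\varepsilon}.
\end{equation}
Let $\mathcal A\subseteq\Sigma_n$ be any set, possibly depending on $G$, with $\EE|\mathcal A|\le2^n\exp(-n^{1-\varepsilon/2})$. Then for every proposal kernel of range $n^{\varepsilon/400}$ and every cooling schedule,
\[
\PP\bigl(X_t\in\mathcal A\text{ for some }t\le T\bigr)\le\exp(-n^{1-\varepsilon}).
\]
\end{theorem}

The bound is small enough to cover $\exp(n^{1-\varepsilon}/2)$ independent restarts. The exponent $3/2-\gamma$ is optimal, and it gives the sample complexity of annealing for all losses between the error count and the hinge loss.

\begin{theorem}\label{thm:sharp}
Consider the teacher--student model with a uniformly random teacher, the loss $(-z)_+^\gamma$ for a fixed $\gamma\in[0,1]$, and the single-flip kernel. Put $\theta=\max\{1,3/2-\gamma\}$.
\begin{enumerate}
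\item[(i)] Fix $\varepsilon\in(0,1/2]$. If $m\le n^{\theta-\varepsilon}$ and $T\le\exp(n^{\varepsilon/4})$, then for every cooling schedule,
\[
\max_{t\le T}|\ip{X_t}{\sigma^\star}|/n\to0\quad\text{in probability}.
\]
\item[(ii)] If $m\ge n^\theta\log^3n$, $\beta_t\equiv\infty$ and $T=\lceil2n\log n\rceil$, then $\PP(X_T=\sigma^\star)\to1$.
\end{enumerate}
\end{theorem}

For comparison, the coordinatewise sign of $\sum_ig_i$ equals $\sigma^\star$ with high probability once $m\ge Cn\log n$. So annealing loses the factor $n^{1/2-\gamma+o(1)}$ in the range where freezing is predicted, and at most a polylogarithmic factor for $1/2\le\gamma\le1$. No cooling schedule improves on the exponent of greedy descent.

For the storage model we obtain the following.

\begin{corollary}\label{cor:storage}
Consider the storage model with $m=\lfloor\alpha n\rfloor$, $\alpha>0$. Let $K$ have a jump, let $\ell$ satisfy \eqref{eq:loss} with $0\le\gamma<1/2$, and let $0<\varepsilon<1/4-\gamma/2$. For every proposal kernel of range $n^{\varepsilon/400}$ and every cooling schedule, with probability tending to one, each configuration visited in the first $\exp(n^{1/4-\gamma/2-\varepsilon})$ steps violates a fraction of the constraints that is within $n^{-\varepsilon/5}$ of $\PP(\mathcal N(0,1)\notin K)$.
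\end{corollary}

This does not reach the exponential times expected in \cite{BZ18}, and it does not cover the losses with $\gamma\ge1/2$ that Horner also considered. We can prove both extensions of the failure to find a solution for simulated tempering, in which the temperature is part of the state.

Let $\mu_\beta\propto e^{-\beta H}$, and fix deterministic inverse temperatures $0=b_0\le\dots\le b_J<\infty$. By \emph{simulated tempering} we mean any Markov chain on $\Sigma_n\times\{0,\dots,J\}$, possibly depending on $G$, that has stationary law $\mu_{b_j}(\sigma)/(J+1)$ and starts at level $0$ from a uniform configuration.

\begin{theorem}\label{thm:tempering}
Consider the storage model with $m=\lfloor\alpha n\rfloor$, $\alpha>0$, and let $K$ have a jump. There is $c>0$, depending only on $\alpha$ and $K$, such that the following holds for large $n$. Let $\ell$ be any nonnegative loss that vanishes on $K$. If $J\le e^{cn}$ and each step changes at most $cn$ coordinates, then simulated tempering visits $S(G)$ within $e^{cn}$ steps with probability at most $e^{-cn}$.
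\end{theorem}

This last theorem is a short application of the idea of \cite{GL26}. The main work of the paper is the proof of Theorem~\ref{thm:main}.

\subsection{Outline of the proof}

For a typical example such as $\ell(z)=(\kappa-z)_+^\gamma$, one flip changes $H$ by an amount of order
\begin{equation}\label{eq:s}
s=\bigl(m\,n^{-1/2-\gamma}\bigr)^{1/2}.
\end{equation}
We cut the run at an inverse temperature $\beta_*$ slightly larger than $(\log T)/s$.

Before the cut we use reversibility. The density of $X_t$ with respect to the uniform measure is at most the exponential of $\beta_*$ times the range of energies visited. Condition \eqref{eq:range} makes $\beta_*m$ much smaller than $n$, and this bounds the density by $e^{N/2}$ for some $N=n^{1-\Omega(1)}$.

After the cut we show that the chain moves a distance not much larger than $N$. Its position at the cut depends on $G$, so we need this from a fixed starting point with failure probability $e^{-N}$. Reversibility shows that the chain makes few moves that change the energy by a large amount. It also never rejects a proposal that lowers the energy. If it travels far, it therefore leaves behind a long path of \emph{level} edges. These edges barely change the energy, and each was proposed before any steep descent from the same vertex.

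It remains to rule out long level paths. The energies along such a path are dependent, and the path may reverse the same coordinate many times. Instead of computing their joint law, we make the number of constraints Poisson, as in \cite{GL26}, and insert new constraints. They lower the energies at most of $N$ chosen vertices of the path by independent random amounts, and they have almost no effect on the other neighbors. The insertion costs a factor $e^{O(N)}$ in probability.

Afterwards, the path can be followed in the new instance with few choices at each step, because its edges now lead to the first steep descents. The random amounts can also be read off, because the original energy changes were small. They carry much more than $N$ bits of entropy. A counting argument turns this into the bound $e^{-N}$.

\subsection{Discussion and related work}

\paragraph{Lower bounds for annealing.}
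Jerrum \cite{Jer92} proved that the Metropolis process has bad starting points for the clique problem, and Chen, Mossel and Zadik \cite{CMZ23} treated the empty start in a range of temperatures. Chen, Mikulincer, Reichman and Wein \cite{CMRW23} constructed independent set instances that are hard for annealing. Gaps between local dynamics and other algorithms are also known in tensor PCA \cite{BGJ20}. In Theorem~\ref{thm:sharp} the expected energy decreases with every flip toward the teacher, so the obstruction comes entirely from the roughness of the empirical energy.

\paragraph{Strong freezing and algorithms.}
Stable algorithms cannot reliably find isolated solutions \cite{GHLS26}, and online algorithms find them with vanishing probability \cite{LS26}. These results restrict which solutions can be found. Corollary~\ref{cor:storage} and Theorem~\ref{thm:tempering} concern all solutions, including the rare connected ones studied in \cite{ALS22}.

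\paragraph{Methods.}
Poissonization was brought to the freezing problem in \cite{GL26}. We also use the stack representation of a Markov chain from \cite{Wil96}. Lemma~\ref{lem:max} is an elementary relative of the fluctuation relations of statistical physics \cite{Cro98}, and our final count is an encoding argument in the spirit of \cite{MT10}. The new ingredient is the insertion in Lemma~\ref{lem:insert}. It uses the Gaussian law of the disorder, and Lemma~\ref{lem:max} uses the monotonicity of the schedule. We do not treat other disorder laws or schedules with reheating.

\section{Poissonization and insertion of constraints}\label{sec:insert}

In this section and the next we work under the assumptions of Theorem~\ref{thm:main}, with $n$ large. Constants $C,c>0$ depend only on $\alpha,\varepsilon,\rho,\ell$. With $s$ as in \eqref{eq:s}, set
\begin{equation}\label{eq:parameters}
L=\lceil n^{\varepsilon/400}\rceil,\qquad N=\lfloor n/L^{230}\rfloor,\qquad W=sL^{-28},\qquad B=W/8.
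\end{equation}
Then $L\le2n^{1/800}$, $N\ge n^{0.7}$ and $m\le n^{3/2}$. We have not optimized the powers of $L$.

Write $\Ball(x,r)$ for the closed Hamming ball. Write $u\sim y$, and call $y$ a neighbor of $u$, if $1\le d_H(u,y)\le L$. Each vertex has at most $n^L\le e^{L^2}$ neighbors.

Fix a vertex $o$ with $|\ip o{\sigma^\star}|\le n/4$. For every $u$, fix a total order $\prec_u$ on its neighbors. A directed edge $(u,v)$ with $u\sim v$ is \emph{level} if
\begin{equation}\label{eq:level}
|H(v)-H(u)|\le B\qquad\text{and}\qquad H(y)-H(u)\ge-B\quad\text{for all }y\prec_uv.
\end{equation}
An \emph{escape path} from $o$ is a self-avoiding path of neighbors that starts at $o$, ends outside $\Ball(o,2NL)$, and has at most $N/L^3$ edges that are not level. Our key proposition says that such paths are very unlikely.

\begin{proposition}\label{prop:escape}
For every such $o$ and every deterministic family of orders, the probability that there is an escape path from $o$ is at most $e^{-N}$.
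\end{proposition}

\subsection{Skeletons}

An escape path may visit many vertices in a small ball. We first extract a part of it that is spread out.

A \emph{skeleton} is a sequence of directed edges $(u_j,v_j)$, $1\le j\le N$, with the following properties, where $v_0=o$ and $V=\{v_1,\dots,v_N\}$:
\begin{enumerate}
\item[(S1)] $v_0,\dots,v_N$ are distinct, and $u_j\notin V$ unless $u_j=v_{j-1}$;
\item[(S2)] $\sum_{j=1}^Nd_H(v_{j-1},u_j)\le N/L$;
\item[(S3)] $|V\cap\Ball(z,r)|\le L^4r$ for all $z\in\Sigma_n$ and $r\ge1$.
\end{enumerate}
By (S2), all vertices of a skeleton and all their neighbors lie in $\Ball(o,2NL)$.

\begin{lemma}\label{lem:skeleton}
If there is an escape path from $o$, then there is a skeleton whose edges are all level.
\end{lemma}

\begin{proof}
We move forward along the path, starting at $o$ with $V=\varnothing$. Call the current vertex $y$ \emph{crowded at scale} $r\in\{L,2L,4L,\dots\}$ if $|V\cap\Ball(y,r)|\ge L^2r$. Until $|V|=N$, apply the first rule that fits.
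\begin{enumerate}
\item If $y$ is crowded at some scale $r$, jump to the vertex that follows the last visit of the path to $\Ball(y,2r)$.
\item If the next edge is not level, cross it.
\item Cross the next edge, append it to the skeleton, and add its head to $V$.
\end{enumerate}
A jump at scale $r$ has Hamming length at most $3r$, and the path never returns to $\Ball(y,2r)$ afterwards. Hence the balls $\Ball(y,r)$ belonging to different jumps at scale $r$ are disjoint. There are therefore at most $N/(L^2r)$ such jumps. At most $\log_2n$ scales occur, so the moves of types 1 and 2 have total length at most
\[
\frac{3N\log_2n}{L^2}+L\cdot\frac N{L^3}\le\frac NL.
\]
This bound holds at every stage. Thus the current vertex stays within distance $NL+N/L$ of $o$. A crowded scale satisfies $r\le N/L^2$, so $\Ball(y,2r)\subseteq\Ball(o,2NL)$. It follows that every move is well defined and that the procedure reaches $|V|=N$ before the path ends.

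We have proved (S2), and (S1) holds because the path is self-avoiding. For (S3), let $v_j$ be the last point of $V$ added in $\Ball(z,r)$. This ball lies in $\Ball(u_j,r')$ for a scale $r'$ with $2r+L\le r'\le6Lr$. The vertex $u_j$ was not crowded when $v_j$ was added. Hence $|V\cap\Ball(z,r)|\le1+6L^3r\le L^4r$.
\end{proof}

\subsection{Test functions}

We next construct a function of one constraint that is correlated with the loss at a given vertex and with the loss at no other nearby vertex. Let $\Eg$ denote expectation over $g\sim\mathcal N(0,I_n)$, and put
\[
\ind_\star=\ind\{\ip g{\sigma^\star}/\sqrt n\in I\},\qquad \Eg_\star F=\Eg[\ind_\star F].
\]
For $x\in\Sigma_n$, define
\[
h_x=\iota\bigl(\ip gx-\kappa\sqrt n\bigr),\qquad
f_x=n^{-\gamma/2}(h_x)_+^\gamma,\qquad
\psi_x=e^{-h_x^2/2}\sin(Lh_x).
\]
By \eqref{eq:loss}, $f_x=\ell(\ip gx/\sqrt n)$ when $0<|h_x|<\eta\sqrt n$. We call a quantity \emph{negligible} if its absolute value is at most $e^{-cL^2}$. It remains negligible when multiplied by a fixed power of $n$.

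\begin{lemma}\label{lem:test}
Let $x,y,u\in\Ball(o,2NL)$, and put $a=n^{-(1+\gamma)/2}L^{-2}$.
\begin{enumerate}
\item[(a)] We have $a_x:=\Eg_\star[\psi_xf_x]\ge a$ and $\Eg\psi_x^2\le n^{-1/2}$.
\item[(b)] If $x\ne y$, then $\Eg_\star[\psi_xf_y]$ and $\Eg_\star[\psi_x\psi_y]$ are negligible.
\item[(c)] If $u\sim y$ and $V$ is the set of heads of a skeleton, then
\[
\Eg(f_y-f_u)^2\le CLn^{-1/2-\gamma},\qquad
\Eg\Bigl[(f_y-f_u)^2\sum_{v\in V}\psi_v^2\Bigr]\le CL^3\sqrt N\,n^{-1/2-\gamma}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that for $u\sim y$ or $u=y$,
\begin{equation}\label{eq:variance}
\operatorname{Var}\bigl(h_x\mid h_u,h_y,\ip g{\sigma^\star}\bigr)\ge2\bigl(d_H(x,u)-d_H(u,y)\bigr).
\end{equation}
The left side is the squared distance from $x$ to the span of $u,y,\sigma^\star$. Each of the sets $J_\pm=\{i:u_i=y_i=\pm\sigma_i^\star\}$ has at least $n/4$ elements. For $z$ in the span, $z_iu_i$ is constant on each of them. Let $d_\pm$ count the $i\in J_\pm$ with $x_i\ne u_i$, so that $d_\pm\le4NL\le|J_\pm|/2$. The squared distance from $(x_iu_i)_{i\in J_\pm}$ to the constant vectors is $4d_\pm(1-d_\pm/|J_\pm|)\ge2d_\pm$. Adding the two bounds gives \eqref{eq:variance}.

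We also use two bounds for $Z\sim\mathcal N(b,v)$:
\begin{equation}\label{eq:gaussian}
\bigl|\EE e^{iLZ-Z^2/2}\bigr|=\frac1{\sqrt{1+v}}\exp\Bigl(-\frac{b^2+L^2v}{2(1+v)}\Bigr),\qquad
\EE e^{-Z^2}\le v^{-1/2}.
\end{equation}

(a) The second claim follows from \eqref{eq:gaussian}. For the first, let $p_x$ be the density of $h_x$ under $\Eg_\star$. Since $|\ip x{\sigma^\star}|\le n/2$, the formula for the bivariate Gaussian density gives $p_x(0)\ge cn^{-1/2}$ and $\sup|p_x'|\le C/n$. Next,
\[
\int_0^\infty h^\gamma e^{-h^2/2}\sin(Lh)\,dh
=\operatorname{Im}\frac{\Gamma(1+\gamma)}{(1-iL)^{1+\gamma}}+O(L^{-2})\ge cL^{-1-\gamma}.
\]
Here the main term is the same integral with $e^{-h}$ in place of $e^{-h^2/2}$. The error bound follows from two integrations by parts, because $h^\gamma(e^{-h^2/2}-e^{-h})$ vanishes at $0$ and has an integrable second derivative. Therefore
\[
a_x\ge n^{-\gamma/2}\bigl(cn^{-1/2}L^{-3/2}-C/n\bigr)\ge a.
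\]

(b) Given $h_y$ and $\ip g{\sigma^\star}$, the variance of $h_x$ is at least $2$ by \eqref{eq:variance}. By \eqref{eq:gaussian}, the conditional mean of $\psi_x$ has absolute value at most $e^{-L^2/3}$.

(c) The variables $(h_u+h_y)/2$ and $h_y-h_u$ are independent. The first has density at most $n^{-1/2}$, and the second is centered Gaussian with variance at most $4L$. By scaling,
\[
\int_{\mathbb R}\bigl((h+t)_+^\gamma-h_+^\gamma\bigr)^2dh=C_\gamma|t|^{1+2\gamma},
\]
and $C_\gamma$ is finite because $\gamma<1/2$. This proves the first bound.

By (S3), at most $2L^5$ points of $V$ lie within distance $2L$ of $u$. Moreover, if the $j$-th closest point of $V$ to $u$ is not $u$ itself, then it is at distance at least $j/L^4$. So \eqref{eq:variance} and \eqref{eq:gaussian} give
\[
\Eg\Bigl[\sum_{v\in V}\psi_v^2\Bigm|h_u,h_y\Bigr]\le2L^5+\sum_{j=1}^N\frac{L^2}{\sqrt j}\le3L^2\sqrt N.
\]
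The second bound follows from this and the first.
\end{proof}

\subsection{Writing a message into the energy}

Fix a skeleton. Its \emph{message} is a family $(\zeta(x))_{x\in V}$ of independent variables with the following law. With probability $1-L^{-2}$, $\zeta(x)$ is uniform on $\{-1,\dots,-L^6\}$. Otherwise it equals $(L^2-1)(L^6+1)/2$. The rare positive value makes $\EE\zeta(x)=0$, and we have $|\zeta(x)|\le L^8$. Set $\zeta=0$ outside $V$.

Define
\[
R=L^2\sqrt N,\qquad \lambda=L^{-23}N^{-1/4},\qquad p=(Nn)^{1/4}m^{-1/2}L^{-3}.
\]
Then
\begin{equation}\label{eq:p}
pm\lambda a=W,\qquad p\le CL^{-60}.
\end{equation}
Consider the following functions of $g$:
\[
w=\ind_\star\ind\{|h_o|\le R\},\qquad
\chi=\ind\Bigl\{\sum_{x\in V}\psi_x^2\le L^{28}\sqrt N\Bigr\},\qquad
\Psi=\lambda\chi\sum_{x\in V}\zeta(x)\frac a{a_x}\psi_x.
\]
Let $\widehat\Psi$ be $\Psi$ truncated to $[-1,1]$. Given $\zeta$, let $\omega_+$ be a Poisson process on $\mathbb R^n$ whose intensity has density $pmw(1+\widehat\Psi)$ with respect to $\mathcal N(0,I_n)$. Its points are the inserted constraints.

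For a finite set $\omega$ of constraints, write $H_\omega$ for the corresponding energy. Put $F(y)=pm\,\Eg[wf_y]$. The function $F$ depends on neither the skeleton nor the message.

\begin{lemma}\label{lem:insert}
With probability at least $1/2$ over $\zeta$ and $\omega_+$, the message has at most $2N/L^2$ positive entries, and
\begin{equation}\label{eq:written}
\bigl|(H_{\omega_+}-F-W\zeta)(y)-(H_{\omega_+}-F-W\zeta)(u_j)\bigr|\le W/8
\end{equation}
for all $j\le N$ and all $y\sim u_j$.
\end{lemma}

\begin{proof}
The bound on the positive entries holds with probability $1-o(1)$ by Chebyshev's inequality. There are at most $Ne^{L^2}$ pairs $(u,y)=(u_j,y)$ to consider. We may therefore discard an event of probability $Ce^{-cL^3}$ for each pair. Fix a pair and write $\Delta=f_y-f_u$.

\emph{Step 1: fluctuations of the inserted constraints.} Let $\mathcal E$ be the set of $g$ with
\[
|h_u-h_o|\le R/2,\qquad |h_y-h_o|\le R/2,\qquad |h_y-h_u|\le L^2.
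\]
These differences are centered, with variances at most $8NL$, $8NL$ and $4L$. Hence $\mathcal E^c$ has Gaussian measure at most $6e^{-L^3/64}$, and we may assume that all points of $\omega_+$ lie in $\mathcal E$. Since $3R/2<\eta\sqrt n$, we then have almost surely
\[
H_{\omega_+}(y)-H_{\omega_+}(u)=\sum_{g\in\omega_+}(\Delta\ind_{\mathcal E})(g).
\]
Given $\zeta$, Lemma~\ref{lem:test}(c) and \eqref{eq:p} bound the variance of the sum by $CpLs^2\le CW^2/L^3$. Each term has absolute value at most $Ln^{-\gamma/2}\le W/L^3$. By Bernstein's inequality for Poisson sums, the sum is within $W/16$ of its mean except with probability $2e^{-cL^3}$. Up to a negligible error, that mean is
\begin{equation}\label{eq:mean}
F(y)-F(u)+pm\,\Eg[w\widehat\Psi\Delta].
\end{equation}

\emph{Step 2: removing the truncation.} For each fixed $g$, Hoeffding's inequality and the definition of $\chi$ give
\[
\PP_\zeta(|\Psi|>1)\le2\exp\Bigl(-\frac1{2\lambda^2L^{44}\sqrt N}\Bigr)=2e^{-L^2/2}.
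\]
Also $|\Psi|\le NL^8$. By Markov's inequality, $\Eg(\Psi-\widehat\Psi)^2$ is negligible with probability $1-o(1)$. This event does not depend on the pair $(u,y)$. On it, the Cauchy--Schwarz inequality lets us replace $\widehat\Psi$ by $\Psi$ in \eqref{eq:mean}, with a negligible error.

For $x\in V$, the inequality $|h_o|>R$ forces $|h_x|>R/2$ or $|h_x-h_o|>R/2$. Thus $\Eg[(w-\ind_\star)^2\psi_x^2]$ is negligible. Up to a negligible error, we obtain
\begin{equation}\label{eq:split}
\Eg[w\Psi\Delta]=\lambda\sum_{x\in V}\zeta(x)\frac a{a_x}\Eg_\star[\psi_x\Delta]
-\lambda\sum_{x\in V}\zeta(x)\frac a{a_x}e_x,
\qquad e_x=\Eg_\star[\psi_x(1-\chi)\Delta].
\end{equation}

\emph{Step 3: the two sums.} By Lemma~\ref{lem:test}(b), the first term in \eqref{eq:split} is $\lambda a(\zeta(y)-\zeta(u))$ up to a negligible error.

By Lemma~\ref{lem:test}(a) and (b), the Gram matrix $(\Eg_\star[\psi_x\psi_{x'}])_{x,x'\in V}$ has operator norm at most $2n^{-1/2}$. Together with Lemma~\ref{lem:test}(c), this gives
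\[
\sum_{x\in V}e_x^2\le2n^{-1/2}\,\Eg[(1-\chi)\Delta^2]\le CL^{-25}n^{-1-\gamma}=CL^{-21}a^2.
\]
The numbers $e_x$ do not depend on $\zeta$. By Hoeffding's inequality, the second term in \eqref{eq:split} has absolute value at most $\lambda a/L$, except with probability $2e^{-cL^3}$.

By \eqref{eq:p}, the mean in \eqref{eq:mean} is therefore within $2W/L$ of $F(y)-F(u)+W(\zeta(y)-\zeta(u))$. Combined with Step 1, this proves \eqref{eq:written}.
\end{proof}

\subsection{Reading the message}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
Let $\omega$ be a Poisson process with intensity $m\nu$. Conditioned on having $m$ points, it has the law of the set of rows of $G$. This conditioning event has probability at least $1/(3\sqrt m)$. For a skeleton $\mathsf S$, let $E_{\mathsf S}$ be the event that all its edges are level for $H_\omega$. By Lemma~\ref{lem:skeleton}, it suffices to prove
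\begin{equation}\label{eq:goal}
\sum_{\mathsf S}\PP(E_{\mathsf S})\le e^{-2N}.
\end{equation}

Say that a finite set $\omega'$ of constraints \emph{displays} $(\mathsf S,\zeta)$ if $\zeta$ has at most $2N/L^2$ positive entries and the function $U=H_{\omega'}-F-W\zeta$ satisfies, for every $j$,
\begin{equation}\label{eq:display}
|U(v_j)-U(u_j)|\le W/4,\qquad U(y)-U(u_j)\ge-W/4\quad\text{for all }y\prec_{u_j}v_j.
\end{equation}
Take $(\zeta,\omega_+)$ independent of $\omega$. Adding \eqref{eq:level} and \eqref{eq:written}, we get
\begin{equation}\label{eq:half}
\tfrac12\PP(E_{\mathsf S})\le\PP\bigl(\omega\cup\omega_+\text{ displays }(\mathsf S,\zeta)\bigr).
\end{equation}

\emph{The cost of insertion.} Given $\zeta$, the process $\omega\cup\omega_+$ is Poisson with intensity $m(1+\phi)\nu$, where $0\le\phi\le Cpw$ by \eqref{eq:rho}. Its density with respect to the law of $\omega$ is
\[
D=e^{-m\int\phi\,d\nu}\prod_{g\in\omega}(1+\phi(g)).
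\]
Put $k=L^2$. Since $k\phi\le1$,
\[
\log\EE D^k=m\int\bigl[(1+\phi)^k-1-k\phi\bigr]d\nu
\le mk^2\int\phi^2d\nu\le Cmk^2p^2\frac R{\sqrt n}=\frac{CkN}{L^2}\le kN.
\]
Let $q_{\mathsf S}=\PP(\omega\text{ displays }(\mathsf S,\zeta))$, where the message is random and independent of $\omega$. Apply H\"older's inequality for each $\zeta$ and then Jensen's inequality in $\zeta$. By \eqref{eq:half},
\begin{equation}\label{eq:holder}
\PP(E_{\mathsf S})\le2e^Nq_{\mathsf S}^{1-1/k}.
\end{equation}

\emph{The count.} We claim that every fixed $\omega'$ satisfies
\begin{equation}\label{eq:count}
\sum_{(\mathsf S,z)\text{ displayed by }\omega'}\PP(\zeta=z)\le(4e^3/L)^N.
\end{equation}
By (S2) and the bound on the positive entries, each term is at most
\[
e^{3N}\prod_{j=1}^Ne^{-Ld_H(v_{j-1},u_j)}\,e^{-L^2\ind\{z(v_j)>0\}}\,\PP\bigl(\zeta(v_j)=z(v_j)\bigr).
\]
We sum this product by choosing $u_j$, $v_j$ and $z(v_j)$ for $j=1,\dots,N$ in turn.

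The choice of $u_j$ has total weight at most $(1+e^{-L})^n\le2$. By (S1), the value $z(u_j)$ is then known: it is $z(v_{j-1})$ if $u_j=v_{j-1}$, and zero otherwise. So we know the numbers
\[
Z(y)=z(u_j)+\frac{(H_{\omega'}-F)(y)-(H_{\omega'}-F)(u_j)}W,\qquad y\sim u_j.
\]

Suppose first that $z(v_j)<0$. By \eqref{eq:display}, $z(v_j)$ is the integer nearest to $Z(v_j)$, and $Z(v_j)\le-3/4$. Also by \eqref{eq:display}, every $y\prec_{u_j}v_j$ with $Z(y)\le-3/4$ has $z(y)<0$, and hence lies in $V$. By (S3), $u_j$ has at most $L^5$ neighbors in $V$. Therefore $v_j$ is among the first $L^5$ neighbors $y$ of $u_j$ that satisfy $Z(y)\le-3/4$. These choices have total weight at most $L^5\cdot L^{-6}$.

The choices with $z(v_j)>0$ have total weight at most $e^{L^2}\cdot e^{-L^2}L^{-2}$. Each $j$ thus contributes a factor of at most $4/L$, which proves \eqref{eq:count}.

Averaging \eqref{eq:count} over $\omega$ gives $\sum_{\mathsf S}q_{\mathsf S}\le(4e^3/L)^N$. The same summation without the message shows that there are at most $e^N(2e^{L^2})^N\le e^{2kN}$ skeletons. By \eqref{eq:holder} and H\"older's inequality,
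\[
\sum_{\mathsf S}\PP(E_{\mathsf S})\le2e^N\,(e^{2kN})^{1/k}\Bigl(\sum_{\mathsf S}q_{\mathsf S}\Bigr)^{1-1/k}
\le2e^{3N}(4e^3/L)^{N/2}.
\]
Since $L\to\infty$, this proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We may assume that all $\beta_t$ are finite. The general case follows by truncating the schedule at a level that tends to infinity. Define
\[
\beta_*=\frac{L^6\log T}B,\qquad \bar H=m\,\EE\ell(\mathcal N(0,1)),\qquad M=mL^2\sqrt{N/n},
\]
and let $\mathcal G=\{\sigma:|H(\sigma)-\bar H|\le M\}$. By \eqref{eq:range} and \eqref{eq:s}, $(m/s)\log T\le n^{1-\varepsilon/2}$. Hence
\begin{equation}\label{eq:budget}
\beta_*M\le CL^{151}n^{-\varepsilon/2}N\le N/4.
\end{equation}
We also have $\log T\le Cn^{1/4}=o(N)$.

\subsection{Two preliminary bounds}

\begin{lemma}\label{lem:typical}
We have $\EE|\Sigma_n\setminus\mathcal G|\le2^n\cdot4e^{-cNL^4}$.
\end{lemma}

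\begin{proof}
Let $\sigma$ be uniform and let $q=\ip\sigma{\sigma^\star}/n$. Given $\sigma$, the energy $H(\sigma)$ is a sum of $m$ independent variables with bounded subgaussian norm. Their mean is $\sum_{j\ge0}\rho_j\ell_jq^j$, where $\rho_j$ and $\ell_j$ are the coefficients of $\rho$ and $\ell$ in the orthonormal Hermite basis. By the Cauchy--Schwarz inequality, this is within $C|q|$ of $\rho_0\ell_0=\bar H/m$. Subgaussian tail bounds for the sum and for $q$ give
\[
\PP(\sigma\notin\mathcal G)\le2e^{-cM^2/m}+2e^{-cnM^2/m^2}.
\]
The claim follows because $m\ge\alpha n$.
\end{proof}

The next lemma is where we use that the temperature never increases.

\begin{lemma}\label{lem:max}
Let $(Y_t)$ be a Markov chain on a countable set, run for at most $T$ steps with kernels $P_t$. Let $\Phi$ be a real function, and let $0\le b_1\le b_2\le\cdots$ be finite numbers such that
\begin{equation}\label{eq:subinvariant}
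\sum_ye^{-b_t\Phi(y)}P_t(y,z)\le(1+1/T)e^{-b_t\Phi(z)}\qquad\text{for all }t,z.
\end{equation}
Suppose that $\PP(Y_0=y)\le Ae^{-b_1\Phi(y)}$ whenever $\Phi(y)\le0$. Then for all $t\ge1$ and all $z$,
\[
\PP\bigl(Y_t=z,\ \Phi(Y_j)\le0\text{ for all }j<t\bigr)\le3Ae^{-b_t\Phi(z)}.
\]
\end{lemma}

\begin{proof}
On the set $\{\Phi\le0\}$ we have $e^{-b_t\Phi}\le e^{-b_{t+1}\Phi}$. By induction and \eqref{eq:subinvariant}, the probability is at most $(1+1/T)^tAe^{-b_t\Phi(z)}$.
\end{proof}

\subsection{The chain at low temperature}

Call a move a \emph{drop} if it lowers $H$ by more than $B$, and a \emph{rise} if it raises $H$ by more than $B$.

\begin{lemma}\label{lem:steep}
Fix $G$ and a vertex $o$ with $\Ball(o,3NL)\subseteq\mathcal G$. Run the chain from $o$ for at most $T$ steps with a cooling schedule bounded below by $\beta_*$, and stop it when it leaves $\Ball(o,2NL)$. With probability at least $1-2e^{-N}$, it makes at most $10N/L^4$ drops and rises in total.
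\end{lemma}

\begin{proof}
Each step is a rise with conditional probability at most $e^{-\beta_*B}=T^{-L^6}$. Hence the probability of at least $N/L^4$ rises is at most $(T^{1-L^6})^{N/L^4}\le e^{-N}$.

To count drops, let $D_t$ be the number of drops of the unstopped chain up to time $t$. We apply Lemma~\ref{lem:max} to $Y_t=(X_t,D_t)$, with $b_t=\beta_t$ and
\[
\Phi(x,d)=H(x)-H(o)+\frac{Bd}2-\frac{4NL^2}{\beta_*}.
\]
Let us check \eqref{eq:subinvariant} at a state $(z,d)$. The Metropolis kernel preserves $e^{-\beta_tH}$. So the transitions that are not drops contribute at most $e^{-\beta_t\Phi(z,d)}$. A drop from $(x,d-1)$ to $(z,d)$ lowers $\Phi$ by more than $B/2$, and $\sum_xQ(x,z)=1$. So the drops contribute at most
\[
e^{-\beta_tB/2}e^{-\beta_t\Phi(z,d)}\le T^{-1}e^{-\beta_t\Phi(z,d)}.
\]
The initial condition holds with $A=e^{-4NL^2}$.

Until it is stopped, the chain lies in $\Ball(o,3NL)$, which has at most $e^{3NL^2}$ points. Sum the bound of Lemma~\ref{lem:max} over the first time at which $\Phi$ is positive and over the state at that time. The probability that $\Phi$ becomes positive by the stopping time is then at most
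\[
3T(T+1)e^{3NL^2}e^{-4NL^2}\le e^{-N}.
\]
Otherwise, since $H(X_t)-H(o)\ge-2M$, we get from \eqref{eq:budget} that
\[
D_t\le\frac{2(2\beta_*M+4NL^2)}{\beta_*B}\le\frac{9N}{L^4}.\qedhere
\]
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_*$ be the last $t\le T$ with $\beta_t\le\beta_*$, or $0$ if there is none. It is a function of $G$.

We generate the proposals after time $t_*$ from stacks. At each vertex $u$, place an infinite stack of independent samples from $Q(u,\cdot)$. The stacks are independent of each other, of $G$, and of the randomness used up to time $t_*$. Whenever the chain is at $u$, it uses the next entry of that stack. Let $\prec_u$ order the neighbors of $u$ by their first appearance in the stack, with those that never appear placed last.

Let $\mathcal B$ be the set of vertices $o$ for which at least one of the following holds:
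\begin{itemize}
\item $\Ball(o,3NL)$ meets $\mathcal A$ or $\Sigma_n\setminus\mathcal G$;
\item $|\ip o{\sigma^\star}|>n/4$;
\item there is an escape path from $o$.
\end{itemize}
This set depends only on $G$ and the stacks. Note that $NL^2\le n^{1-0.57\varepsilon}$. By the assumption on $\mathcal A$, Lemma~\ref{lem:typical}, Hoeffding's inequality and Proposition~\ref{prop:escape},
\begin{equation}\label{eq:bad}
2^{-n}\EE|\mathcal B|\le e^{3NL^2}\bigl(e^{-n^{1-\varepsilon/2}}+4e^{-cNL^4}\bigr)+2e^{-n/32}+e^{-N}\le2e^{-N}.
\end{equation}

\emph{Up to time $t_*$.} Condition on $G$ and the stacks. Apply Lemma~\ref{lem:max} with $\Phi=H-\bar H-M$ and $A=2^{-n}$. By \eqref{eq:budget}, for all $t\le t_*$ and all $z$,
\[
\PP(X_t=z,\ X_0,\dots,X_t\in\mathcal G)\le3\cdot2^{-n}e^{2\beta_*M}\le3\cdot2^{-n}e^{N/2}.
\]
Since $Q$ is symmetric, each column of a Metropolis kernel sums to at most $2$. Every vertex outside $\mathcal B$ lies in $\mathcal G$. Therefore, for each $t\le t_*$, the chain first enters $\mathcal B$ at time $t$ with conditional probability at most $6e^{N/2}2^{-n}|\mathcal B|$. By \eqref{eq:bad},
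\begin{equation}\label{eq:hot}
\PP(X_t\in\mathcal B\text{ for some }t\le t_*)\le12(T+1)e^{-N/2}.
\end{equation}

\emph{After time $t_*$.} Put $o=X_{t_*}$, and now condition only on $G$ and the trajectory up to $t_*$. By Lemma~\ref{lem:steep}, outside an event of probability $2e^{-N}$ the following holds: if $\Ball(o,3NL)\subseteq\mathcal G$, then the chain makes at most $10N/L^4$ drops and rises from time $t_*$ until it leaves $\Ball(o,2NL)$ or reaches time $T$.

Suppose that this holds, that $o\notin\mathcal B$, and that the chain leaves $\Ball(o,2NL)$ by time $T$. Erase the loops of its trajectory from $t_*$ to the first exit. This gives a self-avoiding path whose edges are accepted moves.

Let $(u,v)$ be an edge of this path that is neither a drop nor a rise, and suppose that no drop was made from $u$ in this time interval. Every $y\prec_uv$ was proposed at $u$ before $v$ was. If such a $y$ had $H(y)<H(u)-B$, it would have been accepted and would have been a drop. Hence $(u,v)$ is level.

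The edges of the path have distinct tails, so at most $20N/L^4\le N/L^3$ of them are not level. The path is therefore an escape path, which contradicts $o\notin\mathcal B$.

So the chain stays in $\Ball(o,2NL)$, which is disjoint from $\mathcal A$. Since $\mathcal A\subseteq\mathcal B$, we conclude from \eqref{eq:hot} that
\[
\PP(X_t\in\mathcal A\text{ for some }t\le T)\le12(T+1)e^{-N/2}+2e^{-N}\le\exp(-n^{1-\varepsilon}).\qedhere
\]
\end{proof}

\section{Proofs of the remaining results}

\subsection{Sample complexity and storage}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Fix $r\in(0,1)$, and put $\alpha=r^2/4$ and $\mathcal A=\{\sigma:|\ip\sigma{\sigma^\star}|\ge rn\}$. Then $|\mathcal A|\le2^{n+1}e^{-r^2n/2}$. We may assume that $T\ge3$.

Suppose first that $m\ge\alpha n$. For large $n$ this forces $\gamma<1/2$, and then $m\log^2T\le n^{3/2-\gamma-\varepsilon/2}$. Theorem~\ref{thm:main}, applied with $\varepsilon/2$, shows that the chain avoids $\mathcal A$ with probability tending to one.

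Suppose next that $m<\alpha n$. Given $\sigma^\star$, the law of $G$ has density at most $2^m$ with respect to the standard Gaussian law. Under the latter law, the trajectory is independent of $\sigma^\star$. So the chain visits $\mathcal A$ with probability at most $2^{m+1}(T+1)e^{-r^2n/2}$, which tends to zero.

(ii) Let $q=\cos\vartheta$ be the normalized overlap of $\sigma$ with $\sigma^\star$. Polar coordinates in the plane spanned by these vectors give
\[
\frac1m\EE H(\sigma)=c_\gamma\int_0^\vartheta\sin^\gamma t\,dt
\]
for a constant $c_\gamma>0$. The derivative with respect to $q$ is $-c_\gamma\sin^{\gamma-1}\vartheta\le-c_\gamma$. Hence a flip toward the teacher lowers the expected energy by at least $2c_\gamma m/n$.

Fix an edge of the hypercube, and let $\Delta$ be the change in the loss of one constraint across it. Under the standard Gaussian law,
\[
\Delta=n^{-\gamma/2}\bigl((h+\xi)_+^\gamma-(h-\xi)_+^\gamma\bigr),
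\]
where $h\sim\mathcal N(0,n-1)$ and $\xi\sim\mathcal N(0,1)$ are independent. Treating the cases $|h|\le2(1+|\xi|)$ and $|h|>2(1+|\xi|)$ separately, we get
\[
|\Delta|\le Cn^{-\gamma/2}(1+|\xi|)(1+|h|)^{\gamma-1}.
\]
Direct integration gives $n^{-\gamma}\EE(1+|h|)^{2\gamma-2}\le Cn^{\theta-2}\log n$. Since $\rho\le2$, it follows that under $\nu$,
\[
\EE|\Delta|^j\le j!\,C^jn^{\theta-2}\log n\qquad\text{for all }j\ge2.
\]
By Bernstein's inequality, the change in $H$ across the edge has the same strict sign as its mean, except with probability
\[
2\exp\Bigl(-\frac{cm}{n^\theta\log n}\Bigr)\le2e^{-c\log^2n}.
\]

Now consider the process that starts at $X_0$ and sets each proposed coordinate equal to that of $\sigma^\star$. Given $\sigma^\star$, it is independent of $G$. By a union bound over its $T$ proposed edges, the chain at zero temperature coincides with it with probability tending to one. Finally, every coordinate is proposed by time $T$ with probability at least $1-1/n$.
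\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:storage}]
Let $\mathcal A$ be the set of configurations whose fraction of violated constraints differs from $\PP(\mathcal N(0,1)\notin K)$ by more than $n^{-\varepsilon/5}$. By Hoeffding's inequality, $\EE|\mathcal A|\le2^{n+1}\exp(-2mn^{-2\varepsilon/5})$. Also $m\log^2T\le\alpha n^{3/2-\gamma-2\varepsilon}$. So Theorem~\ref{thm:main} applies for large $n$, with $\alpha/2$ in place of $\alpha$.
\end{proof}

\subsection{Simulated tempering}

We use one estimate from \cite[Lemma~3.2]{GL26}, stated here for Gaussian disorder. If $K$ has a jump, then there are $c_0,\delta_0>0$ such that, for large $n$ and $1\le d_H(\sigma,\tau)\le\delta_0n$, a random constraint is satisfied by exactly one of $\sigma$ and $\tau$ with probability at least $2c_0\sqrt{d_H(\sigma,\tau)/n}$.

\begin{proof}[Proof of Theorem~\ref{thm:tempering}]
Fix $\sigma$ and $\tau$ at distance $k\in[1,\delta_0n]$. Let $\mathcal D$ be the set of constraints satisfied by $\sigma$ and violated by $\tau$. The pair $(\ip g\sigma,\ip g\tau)$ is exchangeable, so $\nu(\mathcal D)\ge c_0\sqrt{k/n}$.

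Let the constraints form a Poisson process $\omega$ with intensity $m\nu$, and write $\mu_\beta^\omega$ for the Gibbs measure. A constraint in $\mathcal D$ leaves $H(\sigma)$ unchanged and lowers no energy. Hence $\mu_\beta^{\omega\setminus\mathcal D}(\sigma)\le\mu_\beta^\omega(\sigma)$. If $\tau$ is a solution, then $\omega\cap\mathcal D$ is empty. Since $\omega\cap\mathcal D$ and $\omega\setminus\mathcal D$ are independent,
\[
\EE\bigl[\mu_\beta^\omega(\sigma)\ind\{\tau\text{ is a solution}\}\bigr]
\le e^{-m\nu(\mathcal D)}\,\EE\mu_\beta^{\omega\setminus\mathcal D}(\sigma)
\le e^{-c_0m\sqrt{k/n}}\,\EE\mu_\beta^\omega(\sigma).
\]
This is the positive-temperature form of the decoupling inequality of \cite{GL26}.

Let $\mathcal W$ be the set of configurations whose distance to $S(G)$ lies in $[\delta n/2,\delta n]$. Sum the last bound over $\sigma$ and $\tau$, and return to exactly $m$ constraints. For every $\beta\in[0,\infty)$ we get
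\[
\EE\mu_\beta(\mathcal W)\le3\sqrt m\,\exp\Bigl(\delta n\log(e/\delta)-c_0m\sqrt{\delta/2}\Bigr)\le e^{-4cn},
\]
provided that $\delta\le\delta_0$ and then $c\le\delta/2$ are chosen small enough. We may also choose them so that the starting point is within distance $\delta n$ of $S(G)$ with probability at most
\[
e^{\delta n\log(e/\delta)}\,\PP(\mathcal N(0,1)\in K)^m\le e^{-4cn}.
\]
From any other starting point, the chain must visit $\mathcal W$ before it visits $S(G)$.

The initial law is at most $J+1$ times the stationary law, and this remains true at all times. So at each time the chain is in $\mathcal W$ with probability at most $\sum_j\EE\mu_{b_j}(\mathcal W)\le2e^{-3cn}$. A union bound over $e^{cn}$ steps completes the proof.
\end{proof}

\end{document}
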